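# Bad Local Minima of Over-Parameterized Deep Neural Networks Survive Perturbations of the Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Ding and Sun proved that a network with a wide last hidden layer has only non-strict bad local minima, whatever its continuous activation. We ask whether these plateaus can be removed by a uniformly small change of the activation, and show that in general they cannot. For every depth and every training set with at least three distinct inputs and non-constant labels, bad local minima exist for an open dense set of continuous activations, however wide the last hidden layer is. For suitable data, they exist throughout a neighborhood of sigmoid, tanh and Swish. With one hidden layer, every non-affine continuous activation has bad local minima on at most four samples. In contrast, an arbitrarily small smoothing of ReLU leaves no bad local minimum with more non-constant neurons than samples, for inputs in general position.

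## 1 Introduction

Suppose that the last hidden layer of a network has at least as many neurons as there are training samples. Li, Ding and Sun [1] showed that the loss is then *weakly global* for any continuous activation: no compact set of sub-optimal points lies strictly below its surroundings. Bad local minima may remain, but only on plateaus.

Their proof approximates the activation uniformly and passes to the limit. It builds on a theorem of Josz et al. [2] about limits of *global* functions, which have no bad local minima at all. That theorem had to be extended in [1], because the approximating losses are themselves only weakly global. Could better approximants have been chosen? That is, **can an arbitrarily small change of the activation, tailored to the data, remove the bad local minima?**

Two observations suggest so. First, the example in [1, Proposition 1] needs a local extremum of the activation with value exactly zero, so adding a constant destroys it (see [4]). Second, the plateaus can be tilted away if we leave the class of network losses. Let $E$ be the quadratic loss and $a$ the output weights. With more last-layer neurons than samples, $a$ can move along a line without changing the output. Hence every local minimum of $E\cdot(1+\varepsilon/(1+\|a\|^2))$ has zero loss. This is a variant of a device in [19].

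### 1.1 Main Contributions

The answer is nevertheless negative. We call bad local minima *stable* if they exist for every activation in a uniform neighborhood whose radius does not depend on the width of the last hidden layer.

- At any depth and for any non-trivial training set, an open dense set of activations has stable bad local minima (Theorem 1).
- Sigmoid, tanh and Swish have stable bad local minima at any depth, for almost every sufficiently large input set and an open set of labels (Theorem 2).
- With one hidden layer, every non-affine continuous activation has bad local minima. Outside an explicit finite-parameter family, it has stable ones (Theorem 3).

ReLU lies in the exceptional family, and Proposition 1 shows that it does behave differently.

### 1.2 Related Works and Discussions

The closest work is by Ding, Li and Sun [4], who refuted the claim of Yu and Chen [3] that wide sigmoid networks have no bad local minima. They treat any depth, a dense class of locally smooth activations, generic inputs, and a measure-zero set of labels. They obtain a positive measure of labels for sigmoid networks with one hidden layer and scalar input. Activations with an affine piece, which also form a dense class, are treated in [4–7].

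Density leaves our question open, since the activations without bad local minima could be dense too. To our knowledge, no earlier result gives an open set of activations in the wide regime, or covers every non-affine continuous activation.

The usual source of non-strict local minima is the neuron splitting of Fukumizu and Amari [8], developed further in [9, 10]. It relies on the definiteness of a matrix built from $\sigma''$, which a uniformly small perturbation can change arbitrarily. We instead let the neurons regroup after the perturbation and locate them by a nearest-point argument in a union of cones. Viewing a wide layer as a convex combination of neurons is an idea from [13]. The minima we find are compatible with results excluding bad valleys [11, 12], since one may be able to leave a plateau by travelling far along it.

Three other ideas are borrowed. Appendix B proves an infinitesimal form of identifiability, in the spirit of Fefferman [16]. The touching and penalization arguments in Appendices C and D come from the theory of viscosity solutions [18]. Excluding local minima through a differential equation in a neuron's weights appears in [14], for population losses.

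### 1.3 Paper Organization

Section 2 fixes notation, Section 3 states the results, and Section 4 proves the theorems. Section 5 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

Let $X=[x_1,\dots,x_N]\in\mathbb R^{d_0\times N}$ be the inputs and $y\in\mathbb R^N$ the labels. A network with $H\ge1$ hidden layers of widths $d_1,\dots,d_H$ computes

$$T_0=X,\qquad Z_\ell=W_\ell T_{\ell-1}+b_\ell\mathbf 1^\top,\qquad T_\ell=\sigma(Z_\ell),\qquad F=T_H^\top a\in\mathbb R^N .$$

This is the model of [1] with biases and one output. The loss is $E=\frac12\|F-y\|^2$, and $F-y$ is the *residual*. A local minimum is *bad* if its value exceeds $\inf E$.

The rows of $Z_\ell$ and $T_\ell$ are $z_{\ell,j}$ and $t_{\ell,j}$. A hat appends a row of ones, as in $\hat T_\ell$ and $\hat x_i$. We write $\theta=(w,b)$ for the incoming parameters of one last-layer neuron, $\xi$ for the parameters of the earlier layers, and $t(\xi,\theta)\in\mathbb R^N$ for that neuron's outputs. Thus

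$$F=\sum_{j=1}^{d_H}a_j\,t(\xi,\theta_j).$$

The space $C(\mathbb R)$ of activations carries the topology of uniform convergence, which is completely metrizable.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Data).** The inputs are distinct, $N\ge3$, and $y$ is not a constant vector.

Under this assumption the best constant predictor has loss $E_c=\frac12\min_c\|y-c\mathbf 1\|^2>0$.

**Assumption 2 (Logistic-type activations).** $\sigma(u)=\alpha(u)+\beta(u)S(\lambda u)$, where $S(u)=1/(1+e^{-u})$, $\lambda\ne0$, and $\alpha,\beta$ are real polynomials with $\beta\not\equiv0$.

Sigmoid, tanh and Swish satisfy Assumption 2. Each assumption is used only where it is cited.

### 3.2 Main Theorems

**Definition 1 (Stability).** Fix $d_0,\dots,d_{H-1}$. We say that $(\sigma,X,y)$ has *stable bad local minima* if there is $\delta>0$ with the following property. For every continuous $\tilde\sigma$ with $\sup|\tilde\sigma-\sigma|<\delta$, every $\tilde y$ with $\|\tilde y-y\|<\delta$, and every $d_H\ge N$, the loss for $(\tilde\sigma,X,\tilde y)$ has a bad local minimum.

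**Theorem 1.** *Fix any $H$ and $d_0,\dots,d_{H-1}$, data satisfying Assumption 1, and a non-empty open interval $I\subset(0,E_c)$. For all $\sigma$ in an open dense subset of $C(\mathbb R)$, the triple $(\sigma,X,y)$ has stable bad local minima with loss in $I$.*

Intersecting over all architectures and all rational intervals gives the second part of the following corollary.

**Corollary 1.** *Fix data satisfying Assumption 1. For each architecture with $d_H\ge N$, the activations without bad local minima are nowhere dense. For a residual set of activations, every such architecture has bad local minima whose values are dense in $[0,E_c]$.*

So for a typical continuous activation, no uniformly approximating sequence of activations yields global losses. Some local minima are also essentially no better than a constant predictor, although by [1] none of them is strict.

The activations built in the proof of Theorem 1 oscillate on small scales. The next result shows that oscillation is not needed.

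**Theorem 2.** *Let $\sigma$ satisfy Assumption 2, and fix any $H$ and $d_0,\dots,d_{H-1}$. Let $P$ be the dimension of $(\xi,\theta)$, and let $N\ge\binom{P+2}{2}$. For almost every $X$ there is $y$ such that $(\sigma,X,y)$ has stable bad local minima.*

With one hidden layer we can treat activations with no regularity beyond continuity. Call $\sigma$ *exceptional* if, in the sense of distributions,

$$p\,\sigma''+q\,\sigma'+c\,\sigma=0\tag{1}$$

for a constant $c$ and polynomials with $\deg q\le1$, $\deg p\le2$, $p\ge0$ and $p\not\equiv0$. Such a $p$ has at most one real zero, so exceptional activations depend on finitely many parameters.

**Theorem 3.** *Let $H=1$, let $d_0\ge1$, and let $\sigma$ be continuous.*

*(a) If $\sigma$ is not affine, some training set with at most four samples and distinct inputs has a bad local minimum at every width $d_1\ge2$.*

*(b) If $\sigma$ is not exceptional, some training set has stable bad local minima in which every neuron has $w_j\ne0$. They also survive small perturbations of $X$.*

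For example, part (b) applies to the following activations.

- *Softplus.* Differentiating (1) gives an equation for $S$ with leading term $pS''$. At a complex pole of $S$ where $p\neq0$, no other term cancels its triple pole.
- *GELU.* Letting $u\to\infty$ in (1) gives $q=-cu$. Then $(2-u^2)p=cu^2$, which forces $p=0$.
- *ELU.* The negative half-line gives $c=0$ and $p=-q$. The positive half-line then gives $q=0$.

### 3.3 Example of Fragile Local Minima

ReLU and leaky ReLU have the form $\alpha u+\beta|u|$ with constants $\alpha$ and $\beta\ne0$. They are exceptional, since $u^2\sigma''=0$. They lie within $|\beta|\varepsilon$ of

$$\sigma_\varepsilon(u)=\alpha u+\beta\sqrt{u^2+\varepsilon^2},$$

which for ReLU is the squareplus function [20].

**Proposition 1.** *Let $H=1$ and $\sigma=\sigma_\varepsilon$ with $\varepsilon>0$. Suppose that any $d_0+1$ or fewer inputs are affinely independent. Then, for all labels, every local minimum in which more than $N$ neurons have $w_j\ne0$ has zero loss.*

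Hence the conclusion of Theorem 3(b) is false for ReLU and leaky ReLU, even though their bad local minima are abundant [5–7].

## 4 Proofs of the Theorems

We first give a condition, free of derivatives, under which bad local minima persist. We then verify it in each setting. Here $t(\xi,\theta)$ may be any continuous map from a product of Euclidean spaces to $\mathbb R^N$. The variable $\xi$ may be absent.

**Definition 2 (Trap).** A *trap* for $(t,y)$ consists of a closed ball $B_0$ for $\xi$, closed balls $B_1,\dots,B_K$ for $\theta$, signs $\kappa_1,\dots,\kappa_K$, and a vector $r\in\mathbb R^N$. With $D_k=B_0\times B_k$, they must satisfy:

- **T1.** Some $e\in\mathbb R^N$ has $\kappa_k\,e\cdot t>0$ on $D_k$ for every $k$.
- **T2.** $\kappa_k\,r\cdot t\ge0$ on $D_k$, with strict inequality on $\partial D_k$.
- **T3.** The vector $f=y+r$ is non-zero, is orthogonal to $r$, and lies in
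$$C=\bigcup_{\xi\in B_0}\operatorname{cone}\{\kappa_k\,t(\xi,\theta):\theta\in B_k,\ 1\le k\le K\}.$$

Here "cone" denotes the set of finite non-negative combinations.

**Lemma 1 (Persistence).** *Given a trap and $\eta>0$, there is $\delta>0$ with the following property. Let $\tilde t$ be continuous and within $\delta$ of $t$ on each $D_k$, and let $\|\tilde y-y\|\le\delta$. Then for every $m\ge N$ the function*

$$\tfrac12\Big\|\sum_{j=1}^m a_j\tilde t(\xi,\theta_j)-\tilde y\Big\|^2$$

*has a bad local minimum whose residual is within $\eta$ of $r$ and whose $\theta_j$ all lie in $\bigcup_{k\ge1}B_k$.*

On compact parameter sets, the map $t$ of a network depends continuously on $\sigma$ and $X$, by uniform continuity and induction over the layers (cf. [1, Lemma 2]). A trap therefore gives stable bad local minima.

### 4.1 Proof of Theorem 1

The set of activations with the asserted property is open by its definition. So fix $\sigma_0\in C(\mathbb R)$ and $\varepsilon>0$. We construct a member $\sigma$ of this set within $\varepsilon$ of $\sigma_0$.

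**Step 1: Choose the residual.** Since $N\ge3$, the function $\frac12(y\cdot n)^2$ takes every value in $[0,E_c]$ on the unit sphere of $\mathbf 1^\perp$. Choose such an $n$ with no zero entry and with $\frac12(y\cdot n)^2\in I$. Put $r=-(y\cdot n)n$ and $f=y+r$. Then $r$ has no zero entry and is orthogonal to $\mathbf 1$ and $f$. Also $f$ is non-constant, because $\frac12\|r\|^2<E_c$.

**Step 2: Choose a base point.** Put $T_0^*=X$. For $\ell=1,\dots,H-1$ in turn, make the following choices.

- Choose $W_\ell^*$ with positive entries and $b_\ell^*$ so that the entries of $Z_\ell^*=W_\ell^*T_{\ell-1}^*+b_\ell^*\mathbf 1^\top$ differ from each other and from all earlier pre-activations. This is possible because $T^*_{\ell-1}$ has distinct columns.
- Choose $T_\ell^*$ with entries at distance less than $\varepsilon$ from those of $\sigma_0(Z_\ell^*)$. A generic choice has distinct columns and makes every maximal minor of $\hat T_\ell^*$ non-zero.

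In layer $H$ choose two neurons with small positive weights and small biases. We require their pre-activations to be new and pairwise distinct, and to lie where $|\sigma_0-\sigma_0(0)|<\varepsilon/2$. Assign them the outputs and signs

$$t^*_{H,1}=c\mathbf 1,\qquad t^*_{H,2}=c\mathbf 1+\gamma f,\qquad\kappa_1=-1,\qquad\kappa_2=1.$$

Here $c\ne0$ and $\gamma>0$ are chosen so that all entries are within $\varepsilon/2$ of $\sigma_0(0)$.

**Step 3: Define the activation.** Let $h$ be the largest index in $\{1,\dots,H-1\}$ with $d_h\ge N-1$, or $h=0$ if there is none. Put $\rho_h=0\in\mathbb R^N$.

For $h<\ell<H$, the matrix $\hat T^*_\ell$ has independent rows, and each of its columns is a combination of the others. Hence its kernel contains a vector $\rho_\ell$ with no zero entry. Put $\nu_{\ell,j}=\rho_\ell$ for these layers, and $\nu_{H,j}=\kappa_jr$.

For $\ell\le h$, prescribe only $\sigma(Z^*_\ell)=T^*_\ell$. For $\ell>h$, each sample $i$, and small $|v|$, prescribe

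$$\sigma(z^*_{\ell,j,i}+v)=t^*_{\ell,j,i}+\frac{\rho_{\ell-1,i}\,v+v^2}{\nu_{\ell,j,i}} .$$

The base pre-activations are distinct, so these prescriptions extend to a continuous $\sigma$ within $\varepsilon$ of $\sigma_0$. Since $\nu_{\ell,j}\cdot t^*_{\ell,j}=0$ and $\rho_{\ell-1}\cdot z^*_{\ell,j}=0$, we obtain

$$\nu_{\ell,j}\cdot\sigma(z)=\rho_{\ell-1}\cdot z+\|z-z^*_{\ell,j}\|^2\qquad\text{for }z\text{ near }z^*_{\ell,j}.\tag{2}$$

**Step 4: Remove redundant parameters.** Let $V=\mathbb R^N$ if $h\ge1$, and let $V$ be the row space of $\hat X$ if $h=0$. Replace the parameters of layers $1,\dots,h+1$ by the rows of $Z_{h+1}$, each ranging over $V$.

The loss factors through this continuous reduction. The reduction is onto for every activation near $\sigma$: when $h\geq1$, the base weights still give $\operatorname{rank}\hat T_h=N$. Thus bad local minima of the reduced loss lift to bad local minima of $E$. From now on, $\xi$ and $\theta$ denote reduced parameters. If $h=H-1$, then $\xi$ is absent and $\theta\in V$.

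**Step 5: Verify the trap.** For $\ell\ge h+2$ we have $\rho_{\ell-1}\perp\mathbf 1$, so all parameter values satisfy

$$\rho_{\ell-1}\cdot z_{\ell,j}=\sum_{j'}(W_\ell)_{jj'}\,\rho_{\ell-1}\cdot t_{\ell-1,j'}.\tag{3}$$

Near the base point these weights are positive. Starting from $\rho_h=0$, induction with (2) and (3) gives $\nu_{\ell,j}\cdot t_{\ell,j}\ge0$. Equality forces $z_{\ell,j}$ and all of $Z_{h+1},\dots,Z_{\ell-1}$ to take their base values. The matrices $\hat T^*_{h+1},\dots,\hat T^*_{H-1}$ have independent rows, so the corresponding weights then take their base values too.

Consequently, for $k=1,2$, the function $\kappa_k\,r\cdot t(\xi,\theta)$ has a strict local minimum of value zero at $(\xi^*,\theta_k^*)$. This gives T2 on small balls. T1 holds on small balls because $t^*_{H,1}$ and $t^*_{H,2}$ are independent. T3 holds because $f=(t^*_{H,2}-t^*_{H,1})/\gamma$. Since $\frac12\|r\|^2\in I$, Lemma 1 finishes the proof. □

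### 4.2 Proof of Theorem 2

The *2-jet* of a function at a point is the triple $(g,v,M)$ of its value, gradient and Hessian.

**Lemma 2.** *Let $\mathcal J$ be a linear space of 2-jets. Either $\mathcal J$ contains some $(0,0,M)$ with $M\succ0$, or there are a non-zero $A\succeq0$, a vector $B$ and a scalar $c$ such that $\operatorname{tr}(AM)+B\cdot v+cg=0$ on $\mathcal J$.*

*Proof.* If the subspace $\{M:(0,0,M)\in\mathcal J\}$ misses the open positive definite cone, separation gives a non-zero $A\succeq0$ orthogonal to it. On $\mathcal J$, the functional $\operatorname{tr}(AM)$ then factors linearly through $(g,v)$. □

Let $\tau(\zeta,x)$ be the output of one last-layer neuron on input $x$, where $\zeta=(\xi,\theta)\in\mathbb R^P$. Fix $\zeta^*$ whose entries, together with $1$, are linearly independent over $\mathbb Q$. Let $J(x)$ be the 2-jet of $\tau(\cdot,x)$ at $\zeta^*$.

**Lemma 3.** *Under Assumption 2, the space $\mathcal J=\operatorname{span}\{J(x):x\in\mathbb R^{d_0}\}$ contains some $(0,0,M)$ with $M\succ0$.*

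We have $\dim\mathcal J\le\binom{P+2}2\le N$. Thus $J(x_1),\dots,J(x_N)$ span $\mathcal J$ for some $X$, and hence for almost every $X$, because their minors are analytic in $X$.

For such $X$, Lemma 3 gives $r$ such that $r\cdot t(\zeta)$ has a strict local minimum of value zero at $\zeta^*$. Also $t(\zeta^*)\ne0$, since the value coordinate does not vanish on $\mathcal J$. Small balls around $\xi^*$ and $\theta^*$ therefore form a trap with $K=1$, $\kappa_1=1$ and $y=t(\zeta^*)-r$. □

### 4.3 Proof of Theorem 3

**Lemma 4.** *For every non-affine continuous $\sigma$, there are at most four distinct real numbers $x_i$ and coefficients $r_i$ such that $g(w,b)=\sum_ir_i\sigma(wx_i+b)$ is not identically zero and has a local minimum of value zero.*

**Part (a).** Place these inputs on a coordinate axis, let $\theta^*$ be a local minimizer of $g=r\cdot t$ with value zero, and put $y=t(\theta^*)-r$. Give every neuron the parameters $\theta_j=\theta^*$ and $a_j=1/d_1$. The loss there is $\frac12\|r\|^2$, and nearby

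$$E=\tfrac12\|r\|^2+\sum_ja_jg(\theta_j)+\tfrac12\|F-t(\theta^*)\|^2\ \ge\ \tfrac12\|r\|^2 .$$

Choose $\theta'$ with $g(\theta')\ne0$. Two neurons realize $t(\theta^*)+s\,t(\theta')$, which has lower loss for a suitable small $s$. So the local minimum is bad.

**Part (b).** For $\mu\in C_c^\infty(\mathbb R)$ and $w>0$, define

$$G_\mu(w,b)=\int\mu(u)\,\sigma(wu+b)\,du=\frac1w\int\mu\Big(\frac{v-b}w\Big)\sigma(v)\,dv .$$

The second expression shows that $G_\mu$ is smooth. Its 2-jet at $(1,0)$ is

$$\langle\sigma,\mu\rangle,\qquad\begin{pmatrix}\langle u\sigma',\mu\rangle\\ \langle\sigma',\mu\rangle\end{pmatrix},\qquad\begin{pmatrix}\langle u^2\sigma'',\mu\rangle&\langle u\sigma'',\mu\rangle\\ \langle u\sigma'',\mu\rangle&\langle\sigma'',\mu\rangle\end{pmatrix}.$$

These formulas are immediate for smooth $\sigma$ and pass to locally uniform limits.

Apply Lemma 2 to these jets. The second alternative is equation (1) with $p(u)=(u,1)A(u,1)^\top$, which is excluded. So some $G_\mu$ has zero value, zero gradient and positive definite Hessian at $(1,0)$.

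Write $w=(w_1,w')\in\mathbb R^{d_0}$, and let $G(w,b)$ be the average of $G_\mu(w_1,b+w'\cdot\omega)$ over $\omega\in\{\pm1\}^{d_0-1}$. At $\theta^*=(e_1,0)$, its value and gradient vanish. Its Hessian is the direct sum of the previous Hessian and $\langle\sigma'',\mu\rangle\mathrm{Id}$, so it is positive definite.

Choose an input $x_1$ with $\sigma(\theta^*\cdot\hat x_1)\ne0$. Choose a closed ball $B$ around $\theta^*$ on which $w_1>0$, on which $t_1(\theta)=\sigma(\theta\cdot\hat x_1)$ has no zero, and on which $G>0$ away from the center.

Riemann sums approximate $G$ uniformly on $B$ by functions $g=r\cdot t$ on finite input sets, which we take to contain $x_1$. As the mesh shrinks, $\gamma=\min_B g/|t_1|$ tends to zero. For a fine mesh, $g-\gamma|t_1|$ is therefore non-negative on $B$, positive on $\partial B$, and zero at some $\theta^\circ$. It again has the form $r\cdot t$, since $t_1$ has constant sign. With this $r$ and $y=t(\theta^\circ)-r$ we have a trap, and Lemma 1 applies. □

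## 5 Conclusions

The plateaus left open by [1] are easy to remove by perturbing the loss, but typically cannot be removed by perturbing the activation. This holds at every depth, and a wider last hidden layer does not help.

Our results concern the quadratic loss with one output. We have not determined whether Theorem 3(a) holds at every depth. Nor have we determined whether, for typical labels, some perturbation of ReLU also removes the local minima with at most $N$ non-constant neurons.

## A Proof of Lemma 1

Define $\tilde C$ as in T3, with $\tilde t$ in place of $t$. For small $\delta$, T1 gives $e\cdot s\ge c_0>0$ for every generator $s=\kappa_k\tilde t(\xi,\theta)$. So any non-negative combination $v=\sum\alpha_js_j$ satisfies

$$\sum_j\alpha_j\le\|e\|\,\|v\|/c_0.\tag{4}$$

By Carathéodory's theorem, $N$ generators always suffice. Together with (4) and compactness of the balls, this shows that $\tilde C$ is closed. Let $\tilde f$ be a point of $\tilde C$ nearest to $\tilde y$, and put $\tilde r=\tilde f-\tilde y$.

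*The residual is close to $r$.* By T2 and T3, every $v\in C$ satisfies

$$\|v-y\|^2=\|r\|^2+2r\cdot v+\|v-f\|^2\ge\|r\|^2+\|v-f\|^2.\tag{5}$$

Replacing $t$ by $\tilde t$ in a representation of $f$ shows that $\|\tilde r\|\le\|r\|+O(\delta)$. In particular $\tilde f$ is bounded, so by (4) it is within $O(\delta)$ of some $v\in C$. Now (5) gives $\|v-f\|^2=O(\delta)$. Hence $\tilde f\to f$ and $\tilde r\to r$ as $\delta\to0$, uniformly over the perturbations.

Fix $\delta$ so small that $\tilde f\ne0$, $\|\tilde r-r\|<\eta$, and

$$\kappa_k\,\tilde r\cdot\tilde t>0\quad\text{on every }\partial D_k.\tag{6}$$

This choice does not involve $m$.

*The nearest point gives a local minimum.* Write $\tilde f=\sum_{j=1}^n\alpha_js_j$ with $n\ge1$, all $\alpha_j>0$, and linearly independent generators $s_j=\kappa_{k_j}\tilde t(\xi,\theta_j)$. Varying $\alpha_j$ gives $\tilde r\cdot s_j=0$. By (6), each $(\xi,\theta_j)$ is interior to $D_{k_j}$. Also $\tilde r\ne0$ by (6), so $n\le N-1$.

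Set $a_j=\kappa_{k_j}\alpha_j$, and split one neuron into equal copies to reach width $m$. All nearby parameters stay in the same balls and keep the signs of the $a_j$. Their outputs therefore lie in $\tilde C$, so this point is a local minimum.

*The local minimum is bad.* Since $n<m$, the network also realizes $\tilde f-s\,\kappa_1\tilde t(\xi,\theta)$ with $\theta\in\partial B_1$. By (6), this has lower loss for small $s>0$. □

## B Proof of Lemma 3

We use Ax's theorem [15] in the following form. If holomorphic functions $v_1,\dots,v_n$ on a domain in $\mathbb C^d$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})\ge n+\operatorname{rank}(\partial v_i/\partial x_j).$$

Consider the network with one last-layer neuron and parameters $\zeta^*$. In this appendix, $z_{\ell,j}$ is a pre-activation viewed as a holomorphic function of the input $x$ near $0$. Put

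$$s_{\ell,j}=S(\lambda z_{\ell,j}),\qquad\mathbb K_0=\mathbb C(x),\qquad\mathbb K_\ell=\mathbb K_{\ell-1}(s_{\ell,1},s_{\ell,2},\dots).$$

Since $S'=S-S^2$, the function $z_{\ell,j}$ and all its parameter derivatives lie in $\mathbb K_{\ell-1}$. If $z=z_{\ell,j}$ is non-constant, then $\sigma(z),\sigma'(z),\sigma''(z)$ are polynomials in $s_{\ell,j}$ over $\mathbb K_{\ell-1}$ of degrees $1,2,3$. Their leading coefficients are $\beta(z)$, $-\lambda\beta(z)$ and $2\lambda^2\beta(z)$.

**Step 1: Algebraic independence.** We prove two statements by induction on $\ell$:

(i) the coordinates of $x$ and the pre-activations of layers $1,\dots,\ell$ are $\mathbb Q$-linearly independent modulo constants;

(ii) the $s_{\ell,j}$ are algebraically independent over $\mathbb K_{\ell-1}$.

For (i), consider a rational relation with coefficients $n_j$ on the $z_{\ell,j}$. If $\ell=1$, the coefficient of the first input coordinate shows that $\sum_jn_j(W_1)_{j1}$ is rational. If $\ell\ge2$, the relation puts $\sum_jn_jz_{\ell,j}$ in $\mathbb K_{\ell-2}$, and the coefficient of $s_{\ell-1,1}$ gives $\sum_jn_j(W_\ell)_{j1}=0$. In both cases all $n_j$ vanish, by the choice of $\zeta^*$. The remaining coefficients vanish by induction.

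For (ii), apply Ax's theorem to $\lambda$ times the functions in (i). If there are $n$ pre-activations among them, the transcendence degree is at least $n+2d_0$. The field is generated by the coordinates of $x$, the exponentials of $\lambda$ times these coordinates, and the $n$ functions $s_{\ell',j}$. These $n+2d_0$ generators must therefore be algebraically independent.

**Step 2: Excluding the second alternative of Lemma 2.** Suppose it holds. Write $\tau=\sigma(z)$ with $z=z_{H,1}$, and let $\nabla$ act on $\zeta$. Then, for all $x$,

$$\sigma''(z)\,\nabla z^\top A\nabla z+\sigma'(z)\big(\operatorname{tr}(A\nabla^2z)+B\cdot\nabla z\big)+c\,\sigma(z)=0 .$$

The coefficient of $s_{H,1}^3$ gives $\nabla z^\top A\nabla z\equiv0$. Since $A\succeq0$, any non-zero real $v$ in the range of $A$ satisfies $v\cdot\nabla z\equiv0$.

Let a dot denote differentiation along $v$. If $\dot z_{\ell,j}\equiv0$ and $\ell\ge2$, then

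$$0=\dot b_{\ell,j}+\sum_{j'}\Big((\dot W_\ell)_{jj'}\,\sigma(z_{\ell-1,j'})+(W_\ell)_{jj'}\,\sigma'(z_{\ell-1,j'})\,\dot z_{\ell-1,j'}\Big).$$

View this as a polynomial in the $s_{\ell-1,j'}$ over $\mathbb K_{\ell-2}$. The weights are non-zero, so the quadratic terms give $\dot z_{\ell-1,j'}\equiv0$ for all $j'$. The linear terms then give $(\dot W_\ell)_{jj'}=0$, and the constant term gives $\dot b_{\ell,j}=0$.

In the first layer, $\dot z_{1,j}\equiv0$ directly forces the derivatives of that neuron's parameters to vanish. Descending from $\dot z_{H,1}\equiv0$, we get $v=0$, a contradiction. □

## C Proof of Lemma 4

Suppose first that $\sigma$ is convex or concave near some $b^*$. Take inputs $-1,0,1$ and $r=\pm(1,-2,1)$, with the plus sign in the convex case. Then $g$ has a local minimum of value zero at $(0,b^*)$. It is not identically zero, because $\sigma$ is not affine.

Now suppose that $\sigma$ is neither convex nor concave on any interval. Call $(u,s)$ a *lower contact* if $\sigma(v)\ge\sigma(u)+s(v-u)$ for $v$ near $u$. Define an *upper contact* by the reverse inequality. In each interval, $\sigma$ dips below some chord and rises above another. So both kinds of contact occur at a dense set of points $u$. No point carries both kinds, since $\sigma$ would be affine near it.

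Let $\mathcal A\subset\mathbb R^3$ consist of the vectors $(\sigma(u),s,su)$ for lower contacts and $-(\sigma(u),s,su)$ for upper contacts. We claim that $0\in\operatorname{conv}\mathcal A$.

If not, separation gives a constant $c$ and an affine function $q$, not both zero, such that $c\sigma(u)+q(u)s$ is non-negative at lower contacts and non-positive at upper contacts. If $q\equiv0$, density gives $\sigma\equiv0$, which is excluded. After reflecting the variable if necessary, we may thus assume that $q>0$ on an open interval $U$. Put $\phi=-c\sigma/q$. In $U$, lower contacts have $s\ge\phi(u)$ and upper contacts have $s\le\phi(u)$.

Let $s$ be the slope of the chord over $[u_1,u_2]\subset U$, and suppose that $s<\min_{[u_1,u_2]}\phi$. Then $\sigma(u)-su$ has equal endpoint values and no interior local minimum. It therefore attains its maximum at an interior point $u_0$ and is non-increasing on $[u_0,u_2]$. A lower contact in $(u_0,u_2)$ then has slope at most $s<\phi$, which is impossible. The same argument for $-\sigma$ excludes $s>\max_{[u_1,u_2]}\phi$.

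Shrinking the chords gives $\sigma'=-c\sigma/q$ on $U$. Thus $\sigma$ is analytic on $U$, and so is convex or concave on a subinterval. This contradiction proves the claim.

By Carathéodory's theorem, there are at most four contacts $(x_i,s_i)$ with

$$\sum_ir_i\,(\sigma(x_i),s_i,s_ix_i)=0,$$

where $r_i>0$ at lower contacts and $r_i<0$ at upper contacts. For $(w,b)$ near $(1,0)$,

$$g(w,b)\ge\sum_ir_i\big[\sigma(x_i)+s_i((w-1)x_i+b)\big]=0=g(1,0).$$

Coinciding inputs have coefficients of the same sign, so merging them leaves $r\ne0$. Finally, networks with a continuous non-polynomial activation interpolate arbitrary labels on distinct inputs [17, Theorem 5.1]. Hence the vectors $t(\theta)$ span the whole space, and $g\not\equiv0$. □

## D Proof of Proposition 1

Suppose that a local minimum has output $f$, residual $r\ne0$, and $n>N$ neurons with $w_j\ne0$. Freeze the other neurons, and let $\Theta$ denote the parameters of these $n$. Let $O$ be an open neighborhood on which the given point minimizes $E$ and all $w_j$ remain non-zero. Put $\mathcal Z=\{\Theta\in O:F=f\}$ and $g=r\cdot t$.

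Every point of $\mathcal Z$ is a local minimum with residual $r$, so $g(\theta_j)=0$ and $a_j\nabla g(\theta_j)=0$ there. If $a_j=0$, then $\theta_j$ can move freely within $\mathcal Z$, and $g$ vanishes near $\theta_j$. In all cases, $\nabla g(\theta_j)=0$ on $\mathcal Z$.

**Step 1: Confine each neuron to a hypersurface.** At any $\theta$ with $w\ne0$, some derivative $\partial_b^k\nabla g(\theta)$ is non-zero. Otherwise, with $u_i=\theta\cdot\hat x_i$, analyticity gives

$$\sum_ir_i\hat x_i\,\sigma''(u_i+s)=0\qquad\text{for all }s\in\mathbb R.$$

The function $\sigma''$ is integrable with non-zero integral. Taking Fourier transforms gives $\sum_ir_i\hat x_ie^{\mathrm i\omega u_i}=0$ for small $\omega$. Hence $\sum_{i:u_i=u}r_i\hat x_i=0$ for every $u$. The inputs in each such sum lie on a hyperplane, so by hypothesis they are affinely independent. This forces $r=0$, a contradiction.

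Now treat $j=1,\dots,n$ in turn. Take the least $k$ for which $\partial_b^k\nabla g(\theta_j)$ is not identically zero on $\mathcal Z$. Then $k\ge1$, and some component $h_j$ of $\partial_b^{k-1}\nabla g$ satisfies $h_j(\theta_j)=0$ throughout $\mathcal Z$ and $\partial_bh_j(\theta_j)\ne0$ somewhere on $\mathcal Z$. Shrink $O$, and with it $\mathcal Z$, to the part where $\partial_bh_j(\theta_j)\ne0$. At the end $\mathcal Z$ is still non-empty. Fix $\Theta^\circ\in\mathcal Z$.

**Step 2: Show that this confinement is impossible.** On functions of $(a,\theta)$, define

$$\mathcal L\psi=\varepsilon^2\partial_b^2\psi+\theta^\top(\nabla_\theta^2\psi)\,\theta+\theta\cdot\nabla_\theta\psi-a\,\partial_a\psi .$$

Since $(\varepsilon^2+u^2)\sigma''+u\sigma'-\sigma=0$, we have $\mathcal L(a\,t(\theta))=0$. Put

$$\varphi_j(a,\theta)=\|(a,\theta)-(a_j^\circ,\theta_j^\circ)\|^2-R\,h_j(\theta)^2 .$$

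At $\theta_j^\circ$ we have $\mathcal L(h_j^2)\ge2\varepsilon^2(\partial_bh_j)^2>0$. So for large $R$, every $\mathcal L\varphi_j$ is negative throughout a small closed ball $B\subset O$ around $\Theta^\circ$.

On $\mathcal Z\cap B$, the sum $\sum_j\varphi_j$ equals $\|\Theta-\Theta^\circ\|^2$. By compactness, for large $M$ the function

$$\Psi=\sum_j\varphi_j(a_j,\theta_j)+\tfrac M2\|F-f\|^2$$

is positive on $\partial B$. It vanishes at $\Theta^\circ$, so it has a minimizer $\bar\Theta$ in the interior of $B$.

Put $v=M(F(\bar\Theta)-f)$ and $\psi_j=\varphi_j+a\,v\cdot t(\theta)$. At $\bar\Theta$ we have $\nabla\psi_j=0$ and $\mathcal L\psi_j=\mathcal L\varphi_j<0$. Hence each Hessian $\nabla^2\psi_j$ has a negative direction. Moreover,

$$\nabla^2\Psi(\bar\Theta)=\bigoplus_{j=1}^n\nabla^2\psi_j+M\,(DF)^\top DF .$$

The first term is negative definite on a subspace of dimension $n>N\ge\operatorname{rank}DF$. That subspace contains a non-zero vector of $\ker DF$, on which $\nabla^2\Psi(\bar\Theta)$ is negative. This contradicts the minimality of $\bar\Theta$, so $r=0$. □
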